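\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{A Counting Proof of the Limits of Preference Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-training a language model can be viewed as learning to route queries to $m$ circuits acquired in pretraining.
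How well can this be done from preference data alone?
Zhao, Dai, and Awasthi showed that every algorithm can lose a factor of $\Omega(\sqrt m)$ in utility, even with unlimited noiseless comparisons.
Their proof rests on a two-sided discrepancy bound, derived from balls-and-bins estimates and McDiarmid's inequality.
We prove the theorem with one union bound and the pigeonhole principle.
The idea is to record, for each internal representation, only the short list of circuits that receive substantial probability.
There are too few such records to fit every assignment of favorite circuits to queries.
The proof covers the general quantitative form of the theorem, improves its capacity term at least quadratically, and also gives the companion result for Bradley--Terry noise.
For a fixed balanced representation, the resulting bounds are tight up to constants.
\end{abstract}

\section{Introduction}
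Preference data tells a learner which of two responses is better, but not by how much.
Zhao, Dai, and Awasthi \cite{ZDA25} measured the cost of this omission in a model where post-training routes $n$ queries, through $r$ internal representations, to $m$ pretrained circuits.
The map from queries to representations must come from a class $\Phi$.
Their main theorem \cite[Theorems 3.3 and A.1]{ZDA25} says that, for some utility function, the post-trained model falls short of the best attainable one by a factor of
\begin{equation}\label{eq:old}
\Omega\big(\min\{\sqrt m,\,R\}\big),
\qquad\text{where}\qquad
R=\frac{n}{\sqrt{n(\log|\Phi|+r)}+r}.
\end{equation}

With one representation, this is a classical fact about elections, and its proof takes a few lines \cite{BCH15}.
The difficulty in general is that the learner sees the preferences before deciding which queries share a representation.
The proof in \cite{ZDA25} responds by making the preferences nearly balanced within the representations, simultaneously for all maps in $\Phi$.
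Is such balance needed?

We show that it is not.
It suffices that every model leave half of the queries with little chance of receiving their favorite circuit, and a direct count produces preferences with this property.
Many of these neglected queries share a favorite, and the model that always uses that circuit is then far better than the learner's.
The argument, given in full in Appendix~\ref{app:main}, uses no concentration inequality and no outside result.
It proves \eqref{eq:old} with $R$ replaced by
\begin{equation}\label{eq:K}
K=\max\Big\{1,\ \frac{n-\log|\Phi|}{r}\Big\},
\end{equation}
which is always at least $\max\{R,R^2\}$. Logarithms are in base two throughout.

\subsection{Related works}
Our argument combines a construction from voting theory with a style of counting that is familiar in learning theory.

\paragraph{Limits of post-training.}
The closest work is \cite{ZDA25}, which contains the only earlier proof of \eqref{eq:old} that we know of.
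The model and the impossibility theorems are theirs.
We also keep their outline: assign favorite circuits at random, take a union bound that ranges over $\Phi$, and fix the utilities after seeing the learner's output.
What changes is the property asked of the assignment and the way it is used.

\paragraph{Distortion in voting and alignment.}
Distortion was introduced in \cite{PR06}.
For randomized voting rules and unit-sum utilities, \cite{BCH15} proved the $\Omega(\sqrt m)$ lower bound whose utilities both \cite{ZDA25} and we adapt, and \cite{EKPS24} proved a matching upper bound.
A separate line of work studies distortion caused by disagreement among users \cite{GHY25,OUHB26}, including for policies that condition on prespecified user groups \cite{BTR26}.
There the voters are users, whereas here they are queries and the learner chooses how to group them.

\paragraph{Counting arguments in learning.}
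The union bound over a small family of hypotheses is the standard Occam's razor argument \cite{BEHW87}.
It has also been applied to predictors that output a list of labels (e.g., \cite{CP23}).
Our lemma is an argument of this kind, applied to lists obtained by thresholding a model's routing probabilities.

\section{A routing perspective on post-training}\label{sec:model}
We work in the setting of \cite[Section 2]{ZDA25}.

\paragraph{Formal model.}
There is a set $\cQ$ of $n$ equally likely queries, a set $\cZ$ of $r$ representations, a set $\cR$ of responses, and a class $\Phi\subseteq\cZ^{\cQ}$.
A pretrained model $M_0=(\phi_0,g_0,\cS_0)$, with $\phi_0\in\Phi$, supplies circuits $\cS_0=\{s_1,\dots,s_m\}$, each a map $\cQ\to\cR$.
A \emph{model} is a triple $M=(\phi,g,\cS_0)$ in which $\phi\in\Phi$ and $g$ assigns to each $z\in\cZ$ a distribution over circuits.
It answers $q$ with a circuit drawn from $g(\phi(q))$, and we write $p_M(q,j)$ for the probability that this circuit is $s_j$.
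The \emph{constant model} $M_i^*$ uses $\phi_0$ and sends every representation to $s_i$.

Given a utility $u:\cQ\times\cR\to\mathbb R$, put $u_q(s)=u(q,s(q))$.
We call $u$ \emph{unit-sum} if it takes values in $[0,1]$ and $\sum_{s\in\cS_0}u_q(s)=1$ for every $q$.
The total utility of $M$, which is $n$ times its expected utility, is
\[
U(M)=\sum_{q\in\cQ}\sum_{j=1}^m p_M(q,j)\,u_q(s_j).
\]

\paragraph{Learning from preference data.}
The data $\succ_u$ records whether $u_q(s)>u_q(s')$, for all $q,s,s'$.
It thus contains the answer to every comparison that could be requested online.
An algorithm $\cA$ maps $(M_0,\succ_u)$ to a model $M$, and its \emph{distortion} on $u$ is
\[
\Dist(\cA,u)=\max_{\phi^*\in\Phi,\ g^*:\cZ\to\cS_0}\frac{U(\phi^*,g^*,\cS_0)}{U(M)}.
\]

\paragraph{Two inherited conventions.}
First, as in the proofs of \cite{ZDA25}, the numbers $u_q(s)$ can be chosen freely.
That is, different circuits give different responses to each query, and we give utility $0$ to responses that no circuit produces.
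Some such convention is necessary: if the circuits agree on all queries but one, unit-sum distortion is at most $1+m/(n-1)$.
Second, the regime of many queries in \cite[Section 2]{ZDA25} includes $n\gg\log|\Phi|$.
Some condition on $\Phi$ is necessary too: if $\Phi=\cZ^{\cQ}$ and $r\ge m$, each query can be sent to its favorite circuit.

\section{Limits of preference data by counting}
We think of queries as voters, circuits as candidates, and representations as districts.

\subsection{Warm-up: A single district}
We first recall the classical construction, in which a voter who is indifferent may report any ranking.

\begin{example}[\cite{BCH15}]\label{ex:one}
Let $r=1$ and $m=k^2$, and split the queries into $k$ equal groups, the $j$th of which ranks $s_j$ first.
The learner gives probability at most $1/k$ to some $s_i$ with $i\le k$.
Let group $i$ value $s_i$ at $1$ and all else at $0$, and let the other queries value every circuit at $1/m$.
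The learner earns at most $n/k^2+n/m=2n/k^2$, while $s_i$ earns at least $n/k$.
\end{example}

This calculation needs only a set of about $n/k$ queries that share a favorite and each receive it with probability $O(1/k)$.
It does not need those queries to lie in the same district.

\subsection{A lower bound for every pretrained model}
Such a set can be found however the learner draws the districts, which gives the main theorem of \cite{ZDA25} with an explicit threshold.

\begin{theorem}\label{thm:main}
Suppose $n\ge r\sqrt m+\log|\Phi|$.
For every pretrained model $M_0$ and algorithm $\cA$, there is a unit-sum utility $u$ for which post-training on the noiseless data $\succ_u$ has
\[
\Dist(\cA,u)\ge \sqrt m/48 .
\]
\end{theorem}

For comparison, \eqref{eq:old} reaches order $\sqrt m$ only when $n$ is of order $m(r+\log|\Phi|)$.
Theorem~\ref{thm:full} in the appendix removes the condition on $n$ and implies \eqref{eq:old} for all values of the parameters.

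Here is the idea.
Give each query a favorite among $k\approx\sqrt m$ circuits.
For each representation, a model can put probability above $16/k$ on fewer than $k/16$ of these circuits; call them its shortlist.
A random favorite is on a given shortlist with probability below $1/16$, so a given half of the queries all find their favorites shortlisted with probability below $4^{-n}$.
There are at most $2^n$ ways to choose that half, and at most $2^n$ ways to choose $\phi$ and the shortlists.
Hence, for some choice of favorites, every model neglects half of the queries.
At least $n/(2k)$ of these share a favorite, and we finish as in Example~\ref{ex:one}.

\paragraph{Noisy comparisons.}
Under Bradley--Terry noise with linear scores, $s$ beats $s'$ on query $q$ with probability $u_q(s)/(u_q(s)+u_q(s'))$.
Following \cite{ZDA25}, we hand the learner these probabilities exactly, and we exploit their invariance under rescaling $u_q$.
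The same set of neglected queries then yields their second result \cite[Theorem 3.4]{ZDA25}.

\begin{theorem}\label{thm:noise}
Suppose $n\ge rm+\log|\Phi|$.
For every $M_0$ and $\cA$, there is a utility $u$ with values in $[0,1]$ for which post-training on linear-score Bradley--Terry data has $\Dist(\cA,u)\ge m/38$.
\end{theorem}

Theorem~\ref{thm:noisefull} gives the version for all $n$, without the logarithmic factors lost in \cite{ZDA25}.

\paragraph{Connection to the original proof.}
The proof in \cite{ZDA25} first picks an unlikely circuit for each representation.
It must then bound the number of queries that favor the picked circuits, from above to control the learner and from below to control the optimum.
These bounds call for the expected maximum and minimum loads in a balls-and-bins process, Cauchy--Schwarz across representations, a bounded-differences check, and McDiarmid's inequality for both tails.
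We make the choices in the other order, finding the neglected queries first and then picking their most common favorite.
The lower bound on their number becomes the pigeonhole principle.
No upper bound is needed, because their number cancels in the ratio of utilities.

\section{Fixed representations as a case study}
When the representation is fixed and balanced, the count loses only a constant factor.
This section is not used in the proofs of the lower bounds.

\begin{proposition}\label{prop:tight}
Let $\Phi=\{\phi_0\}$, where $\phi_0$ sends exactly $n/r$ queries to each representation.
The smallest worst-case distortion of any algorithm is $\Theta(\min\{\sqrt m,n/r\})$ for noiseless data and unit-sum utilities.
It is $\Theta(\min\{m,n/r\})$ for linear-score Bradley--Terry data and utilities $u_q(s)\in(0,1]$.
\end{proposition}

In this case $K=n/r$ while $R=\Theta(\sqrt{n/r})$, so the quadratic improvement over \eqref{eq:old} is the largest possible.
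The upper bounds come from running known voting rules in each district; see Appendix~\ref{app:tight}.

\section{Discussion}
The impossibility of \cite{ZDA25} has a simple source: a model with a short description cannot remember the favorites of half of its queries, even approximately.
The full $\Omega(\sqrt m)$ loss persists when the class $\Phi$ is as large as $2^{n/2}$, provided $n\ge 2r\sqrt m$.

In \cite{ZDA25}, and above, a model may route at random but is itself determined by the data.
One could also let the algorithm draw its model, including $\phi$, with coins that the utility cannot depend on.
Appendix~\ref{app:coins} gives an equally short proof that \eqref{eq:old} holds for such algorithms.
We leave open the optimal distortion for a general class $\Phi$, which may depend on more than its size.

\newpage
\appendix
\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
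Recall $R$ and $K$ from \eqref{eq:old} and \eqref{eq:K}.
Theorem~\ref{thm:main} is the case $K\ge\sqrt m$ of the following statement.

\begin{theorem}[Generalization of Theorem~\ref{thm:main}]\label{thm:full}
For every pretrained model $M_0$ and algorithm $\cA$, there is a unit-sum utility $u$ for which post-training on the noiseless data $\succ_u$ has
\[
\Dist(\cA,u)\ \ge\ \tfrac1{48}\min\{\sqrt m,K\}\ \ge\ \tfrac1{48}\min\{\sqrt m,R\}.
\]
\end{theorem}

\begin{proof}
If $K=1$, take $u_q\equiv1/m$, which has distortion $1$.
Otherwise let $k=\lfloor\min\{\sqrt m,K\}\rfloor\ge1$, so that $k^2\le m$ and $kr+\log|\Phi|\le n$.
We use the following lemma, proved directly below.

\begin{lemma}\label{lem:count}
Let $k\in[m]$ satisfy $kr+\log|\Phi|\le n$.
There is a map $f:\cQ\to[k]$ such that every model $M$ admits an index $i\in[k]$ and a set $B\subseteq f^{-1}(i)$ with
\[
|B|\ge \frac n{2k}
\qquad\text{and}\qquad
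p_M(q,i)\le\frac{16}{k}\quad\text{for all }q\in B.
\]
\end{lemma}

\paragraph{Choosing the preferences.}
Let query $q$ rank $s_{f(q)}$ first and the other circuits in order of index.
Let $M$ be the output of $\cA$ on these rankings, and take $i$ and $B$ from the lemma.

\paragraph{Choosing the utility.}
The scores $b_q(s)=\frac{2(m+1-\rank_q(s))}{m(m+1)}$ sum to $1$, lie in $(0,2/m)$, and strictly decrease along the ranking of $q$.
Set
\begin{equation}\label{eq:u}
u_q(s)=
\begin{cases}
\frac12 b_q(s)+\frac12\one[s=s_i], & q\in B,\\[2pt]
b_q(s), & q\notin B.
\end{cases}
\end{equation}
This utility is unit-sum.
It induces exactly the chosen rankings, since queries in $B$ already rank $s_i$ first.
Thus $\cA(M_0,\succ_u)=M$.

\paragraph{Comparing the two models.}
The constant model has $U(M_i^*)\ge|B|/2$.
Since $n\le 2k|B|$ and $m\ge k^2$,
\[
U(M)\ \le\ \frac{2n}{m}+\frac{|B|}{2}\cdot\frac{16}{k}
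\ \le\ \frac{4|B|}{k}+\frac{8|B|}{k}
\ =\ \frac{12|B|}{k}.
\]
Hence $\Dist(\cA,u)\ge k/24\ge\min\{\sqrt m,K\}/48$.

\paragraph{Comparing the two rates.}
For the second inequality, which holds whether or not $K=1$, put $d=\log|\Phi|+r$ and note that $R^2\le n/d$.
If $n\le d$, then $K\ge1\ge n/d$.
If $n>d$, then $K=1+(n-d)/r\ge1+(n-d)/d=n/d$.
In both cases $K\ge\max\{1,R^2\}\ge R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Consider all triples $(\phi,L,T)$ in which $\phi\in\Phi$, $L=(L_z)_{z\in\cZ}$ is a family of subsets of $[k]$ each of size less than $k/16$, and $T\subseteq\cQ$ has size at least $n/2$.
There are at most $|\Phi|\cdot2^{kr}\cdot2^n\le4^n$ of them.
Say that a triple \emph{fits} $f$ if $f(q)\in L_{\phi(q)}$ for all $q\in T$.
A given triple fits a uniformly random $f:\cQ\to[k]$ with probability
\[
\prod_{q\in T}\frac{|L_{\phi(q)}|}{k}\ <\ 16^{-n/2}\ =\ 4^{-n}.
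\]
So we may fix an $f$ that no triple fits.

Given a model $M=(\phi,g,\cS_0)$, let $L_z$ be the set of $j\in[k]$ such that $g(z)$ gives $s_j$ probability greater than $16/k$.
Probabilities sum to one, so $|L_z|<k/16$.
As no triple fits $f$, fewer than $n/2$ queries have $f(q)\in L_{\phi(q)}$.
The other queries satisfy $p_M(q,f(q))\le16/k$, and at least $n/(2k)$ of them share one value $i$ of $f$.
These form $B$.
\end{proof}

This completes the proof of the main theorem. The remaining subsections treat the supplementary results.

\subsection{Proof of Theorem~\ref{thm:noise}}
Theorem~\ref{thm:noise} is the case $K\ge m$ of the next statement.

\begin{theorem}[Generalization of Theorem~\ref{thm:noise}]\label{thm:noisefull}
For every $M_0$ and $\cA$, there is a utility with all $u_q(s)\in(0,1]$ for which post-training on linear-score Bradley--Terry data has
\[
\Dist(\cA,u)\ \ge\ \tfrac1{38}\min\{m,K\}\ \ge\ \tfrac1{38}\min\{m,R\}.
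\]
\end{theorem}

\begin{proof}
We have seen that $K\ge R$, and a constant utility again handles $K=1$.
Otherwise take $f$ from Lemma~\ref{lem:count} with $k=\lfloor\min\{m,K\}\rfloor$.
Let $v_q$ equal $1$ on $s_{f(q)}$ and $1/k$ on every other circuit.
Let $M$ be the output of $\cA$ on the comparison probabilities of $v$, and take $i$ and $B$ from the lemma.
Set $u_q=v_q$ for $q\in B$ and $u_q=v_q/k^2$ for $q\notin B$.
The comparison probabilities are unchanged, so the output is still $M$.
Now $U(M_i^*)\ge|B|$, whereas
\[
U(M)\ \le\ |B|\Big(\frac{16}{k}+\frac1k\Big)+\frac n{k^2}\ \le\ \frac{19|B|}{k}.
\]
The distortion is therefore at least $k/19\ge\min\{m,K\}/38$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
\begin{proof}
The lower bounds are Theorems~\ref{thm:full} and~\ref{thm:noisefull} with $K=n/r$.
For the upper bounds, use whichever applicable rule below has the best guarantee.

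Both kinds of data reveal a best circuit for each query.
Let $g(z)$ select a best circuit of a uniformly random query in $\phi_0^{-1}(z)$; this is random dictatorship.
Every query receives a best circuit with probability at least $r/n$, so the distortion is at most $n/r$.
For the same reason, routing uniformly over $\cS_0$ has distortion at most $m$.

Finally, \cite[Theorem 3.4]{EKPS24} gives a rule that maps rankings of $m$ candidates, with ties broken arbitrarily, to a lottery whose total utility is an $\Omega(1/\sqrt m)$ fraction of the best candidate's, for all consistent unit-sum utilities.
Apply it in each district.
Because $\Phi=\{\phi_0\}$, the optimum is the sum of the district optima, so the distortion is $O(\sqrt m)$.
\end{proof}

\subsection{An extension to algorithms with private coins}\label{app:coins}
The set $B$ above depends on the learner's output.
If that output is random, we can instead average over $k$ utilities fixed in advance.
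The first step below is the usual exponential-moment bound on a finite maximum (e.g., \cite{Mas00}).

\begin{proposition}
For every $M_0$ and every algorithm that outputs a random model $M$ from $(M_0,\succ_u)$, there are a unit-sum utility $u$ and an index $i$ with
\[
U(M_i^*)\ \ge\ \tfrac1{14}\min\{\sqrt m,R\}\cdot\E[U(M)].
\]
\end{proposition}

\begin{proof}
A constant utility handles $R<1$, so let $k=\lfloor\min\{\sqrt m,R\}\rfloor\ge1$.
Let $H$ be the set of maps $\gamma\circ\phi$ with $\phi\in\Phi$ and $\gamma:\cZ\to[k]$.
Then $\log|H|\le k(\log|\Phi|+r)\le n/k$, because $k\le R$.
Write $a(f,h)$ for the number of queries on which $f$ and $h$ agree.
For uniformly random $f:\cQ\to[k]$,
\[
\E\sum_{h\in H}2^{a(f,h)}=|H|\,(1+1/k)^n\le 2^{n/k}e^{n/k}\le2^{3n/k}.
\]
So we may fix $f$ with $a(f,h)\le3n/k$ for all $h\in H$.
For any model, the sum $\sum_q p_M(q,f(q))$ does not decrease if each $g(z)$ is replaced by the circuit whose index is a most common value of $f$ on $\phi^{-1}(z)$.
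After this replacement the sum equals $a(f,h)$ for some $h\in H$, so it is at most $3n/k$.

Build the rankings from $f$ as in Theorem~\ref{thm:full}.
For $i\in[k]$, let $U_i$ be the total utility given by \eqref{eq:u} with $B=f^{-1}(i)$.
These $k$ utilities induce the same rankings, and hence the same distribution of $M$.
Moreover,
\[
\sum_{i=1}^k U_i(M_i^*)\ge\frac n2,
\qquad
\sum_{i=1}^k \E[U_i(M)]\le k\cdot\frac{2n}{m}+\frac12\cdot\frac{3n}{k}\le\frac{7n}{2k}.
\]
Some $i$ therefore has $U_i(M_i^*)\ge\frac k7\,\E[U_i(M)]$, and $k\ge\frac12\min\{\sqrt m,R\}$.
\end{proof}

\end{document}
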